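# SMOOTHING MONOTONE OPERATORS IN SEPARABLE 2-SMOOTH BANACH SPACES WITHOUT LOSS OF INVERSE-STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for regularized mixed variational inequalities have been obtained for perturbed operators that are both Fréchet differentiable and inverse-strongly monotone. We study the existence of such perturbations. Let $X$ be a separable Banach space with an equivalent 2-uniformly smooth norm, for instance $L^p[0,1]$ with $2\le p<\infty$. We prove that every inverse-strongly monotone operator from $X$ into $X^*$ is a limit, uniformly on bounded sets, of $C^1$ operators with the same constant of inverse-strong monotonicity. For potential operators this holds in every separable Banach space. In general the approximations can be neither potential nor twice differentiable. On separable 2-smooth spaces we also approximate arbitrary maximal monotone operators, and we characterize the operators whose perturbations can satisfy a uniform source condition and tangential cone condition. On separable reflexive spaces with a $C^{k+1}$ norm, we approximate Lipschitz monotone operators by monotone operators of class $C^k$.

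*Mathematics Subject Classification:* 47H05, 47J06, 47J20, 46T20.

*Keywords:* Monotone operators, inverse-strong monotonicity, smooth approximation, Tikhonov regularization.

## 1. Introduction

Many equilibrium and nonsmooth minimization problems lead to a mixed variational inequality in a real Banach space $X$: find $x_0\in X$ such that

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X. \tag{1.1}$$

Here $A:X\to X^*$ is monotone, $f\in X^*$, and $\varphi$ is convex. The problem is usually ill-posed. The method of Liskovets [10] replaces $A$ by $A_h+\alpha U^s(\cdot-x_*)$, where $U^s$ is a generalized duality mapping, $x_*$ is an initial guess, and the monotone operator $A_h$ satisfies

$$\|A_h(x)-A(x)\|\le h\,g(\|x\|),\quad\forall x\in X. \tag{1.2}$$

Buong and Thuy [5] obtained convergence rates from assumptions on $A$. Thuy [13] placed the assumptions on the perturbations instead. They are to be *$m$-inverse-strongly monotone* with a fixed $m>0$, that is,

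$$\langle A_h(x)-A_h(x'),x-x'\rangle\ge m\|A_h(x)-A_h(x')\|^2,\quad\forall x,x'\in X. \tag{1.3}$$

They are also to be Fréchet differentiable near the solution $x_0$, and to satisfy there, with $\xi=U^s(x_0-x_*)$,

$$\|A_h(x)-A_h(x_0)-A_h'(x_0)(x-x_0)\|\le\tilde\tau\|A_h(x)-A_h(x_0)\|, \tag{1.4}$$

$$A_h'(x_0)^*z_h=\xi,\qquad \sup_h\|z_h\|<\infty. \tag{1.5}$$

The advantage, according to a remark in [13], is that a nondifferentiable $A$ can be replaced by differentiable approximations. That remark is supported only by an example in $L^2[0,1]$. It leaves a basic question open. *Can an inverse-strongly monotone operator be approximated in the sense of (1.2) by Fréchet differentiable operators that still satisfy (1.3)?*

In finite dimensions one uses convolution (see, for example, [12]). In infinite dimensions each of the known methods gives only part of what is needed.

- Yosida approximation [4] preserves monotonicity but does not produce differentiability.
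- Averaging over a compact cube preserves (1.3), but in general gives only Gâteaux differentiability (see [2, Chapter 6]).
- The smoothing theorems for Lipschitz mappings of Hájek and Johanis [8], which continue work of Moulis [11], enlarge the Lipschitz constant and do not address monotonicity.
- The theorems of Deville, Fonf and Hájek [6] and of Hájek and Talponen [9] are the closest results known to us. They approximate convex functions by $C^k$ convex functions on separable spaces with a $C^k$ norm. They concern potential operators only, require a $C^2$ norm for our purpose, and give no control of the constant in (1.3).

Outside Hilbert space there is a further difficulty. A bounded linear operator from $X$ into $X^*$ can be strongly monotone only if $X$ is isomorphic to a Hilbert space. So a small loss of monotonicity cannot be repaired by adding a small differentiable strongly monotone term.

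We call $X$ *2-smooth* if it has an equivalent norm $|\cdot|$ such that $\frac12|\cdot|^2$ has a Lipschitz derivative. Equivalently, $X$ has an equivalent norm with modulus of smoothness of power type 2 (see [7]). Such spaces are reflexive. Hilbert spaces, and the spaces $L^p$ and $W^{k,p}$ with $2\le p<\infty$, are 2-smooth.

Our main result, Theorem 2.1, answers the question affirmatively, with no loss in $m$. It applies to all inverse-strongly monotone operators on separable 2-smooth spaces, and to potential ones on all separable Banach spaces. On separable 2-smooth spaces, Theorem 2.2 treats arbitrary maximal monotone operators, and Theorem 2.5 determines when (1.4) and (1.5) can be imposed as well. Theorem 2.6 extends the approximation in [9], on separable reflexive spaces, to Lipschitz monotone operators without a potential. Section 3 shows the limits of these results.

The main idea is to give up potentiality, even when $A$ has a potential. We add to the inverse operator a small nonpotential monotone term that is arbitrarily steep, locally and modulo finitely many directions. For the resulting operator, averaging over a cube does give a continuous Fréchet derivative.

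We write $B_X$ for the closed unit ball of $X$, and $Y_\perp\subset X$ for the annihilator of $Y\subset X^*$. The class $C^k$ is understood in the Fréchet sense. Two existence theorems will be used.

**(E1)** (Browder; see [15, Chapter 32].) Let $X$ be reflexive and $T$ maximal monotone. Let $Q:X\to X^*$ be monotone, hemicontinuous and bounded on bounded sets. If $\langle Q(z),z-z_1\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$, for some $z_1$ in the domain of $T$, then $T+Q$ is onto.

**(E2)** (Blum and Oettli [3].) Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Gamma:K\times K\to\mathbb R$ satisfy $\Gamma(y,y)=0$ and $\Gamma(y,y')+\Gamma(y',y)\le0$. Suppose that $\Gamma(y,\cdot)$ is convex and lower semicontinuous, and that $s\mapsto\Gamma(y+s(y'-y),y')$ is continuous on $[0,1]$. Then some $y\in K$ satisfies $\Gamma(y,y')\ge0$ for all $y'\in K$.

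## 2. Main results

**Theorem 2.1.** *Let $X$ be a separable Banach space, let $A:X\to X^*$ be $m$-inverse-strongly monotone, and let $h>0$. Assume one of the following:*

(i) *$X$ is 2-smooth, and $g(t)=1+t$;*

(ii) *$A$ is the derivative of a convex function, and $g(t)=1+t^2$.*

*Then there is an operator $A_h:X\to X^*$ of class $C^1$ that satisfies (1.2) and (1.3) with the same $m$. Moreover, $A_h'(x)$ is compact for every $x$.*

**Theorem 2.2.** *Let $X$ be separable and 2-smooth, let $T:X\to2^{X^*}$ be maximal monotone, and let $h>0$. Then there is a $C^1$ operator $T_h:X\to X^*$, inverse-strongly monotone with a constant depending on $h$, with the following property. For every $x\in X$ there is a pair $(z,y)$ with $y\in T(z)$, and for every such pair there is an $x\in X$, such that*

$$\|x-z\|\le h(1+\|y\|),\qquad\|T_h(x)-y\|\le h.$$

The proofs rest on two lemmas. For a monotone operator $B:X\to X^*$ put

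$$E_B(x,x')=\langle B(x)-B(x'),x-x'\rangle .$$

We call $B$ *flat* if, for every $a\in X$ and $M>0$, there are $\delta>0$ and a finite-dimensional subspace $Y\subset X^*$ such that

$$E_B(x,x')\ge M\operatorname{dist}(B(x)-B(x'),Y)^2\quad\text{whenever }E_B(x,a)\le\delta,\ E_B(x',a)\le\delta. \tag{2.1}$$

**Lemma 2.3.** *Let $X$ be separable, let $B$ be flat and $m$-inverse-strongly monotone, and let $r>0$. There is a probability measure $\nu$ on a compact subset of $rB_X$ such that*

$$\tilde B(x)=\int B(x+\zeta)\,d\nu(\zeta)$$

*is $m$-inverse-strongly monotone, is of class $C^1$, and has compact derivatives.*

*Proof.* Choose vectors $e_i$ with dense span and $\sum\|e_i\|\le r$. Let $\nu$ be the law of $\sum t_ie_i$, where the $t_i$ are independent and have a common $C^\infty$ density $\beta$ supported in $[-1,1]$. It is carried by the compact set $Q=\{\sum t_ie_i:|t_i|\le1\}$. By Jensen's inequality $\tilde B$ is $m$-inverse-strongly monotone, and hence $m^{-1}$-Lipschitz.

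Translating $x$ by $se_i$ amounts to replacing $\beta(t_i)$ by $\beta(t_i-s)$. So the derivative of $\tilde B$ in the direction $e_i$ exists and is continuous in $x$. Directional derivatives therefore exist, and are linear in the direction, on the span of the $e_i$. By the Lipschitz bound and density, $\tilde B$ has a Gâteaux derivative $D(x)$ with $\|D(x)\|\le m^{-1}$, and $x\mapsto D(x)v$ is continuous for each $v\in X$.

Fix $a\in X$ and $0<\eta<1$. If the inequality in (2.1) holds and $x-x'\in Y_\perp$, then

$$E_B(x,x')\le\operatorname{dist}(B(x)-B(x'),Y)\,\|x-x'\|\le\big(E_B(x,x')/M\big)^{1/2}\|x-x'\|.$$

For $M=(m\eta^2)^{-1}$ this gives $\|B(x)-B(x')\|\le\eta\|x-x'\|$.

Since $B$ is continuous, each point of $a+Q$ has a neighborhood in which this estimate is available. Take a finite subcover, and let $Y$ be the sum of the corresponding subspaces. For all $x$ in some neighborhood of $a$ we obtain

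$$\|D(x)v\|\le\eta\|v\|,\quad\forall v\in Y_\perp .$$

The space $X/Y_\perp$ is finite-dimensional. Hence there are $v_1,\dots,v_l\in B_X$ such that every $v\in B_X$ can be written as $v_j+v'+v''$ with $v'\in Y_\perp$ and $\|v''\|\le\eta$. Then $\|v'\|\le3$, and for $x$ near $a$,

$$\|D(x)v-D(x)v_j\|\le(3+m^{-1})\eta .$$

Consequently $\limsup_{x\to a}\|D(x)-D(a)\|\le2(3+m^{-1})\eta$. Since $\eta$ is arbitrary, $D$ is norm continuous, so $\tilde B$ is of class $C^1$. The same estimate shows that $D(a)B_X$ is totally bounded. □

The next lemma is the central step.

**Lemma 2.4.** *Let $X$ be separable, let $F:X\to\mathbb R$ be convex with a $\kappa^{-1}$-Lipschitz derivative, and let $\eta>0$. Then there is a flat $\kappa$-inverse-strongly monotone operator $C:X\to X^*$ such that*

$$\|C(u)-F'(u)\|\le\eta(1+\|u\|^2),\quad\forall u\in X.$$

*If $F$ is positively homogeneous of degree 2, the right-hand side can be replaced by $\eta(1+\|u\|)$.*

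*Proof.* Subtracting an affine function, we may assume that $F(0)=0$ and $F'(0)=0$. The conjugate $G=F^*$ is weak* lower semicontinuous and $\kappa$-strongly convex (see [14, Section 3.5]):

$$G((1-s)y+sy')\le(1-s)G(y)+sG(y')-\tfrac\kappa2s(1-s)\|y-y'\|^2. \tag{2.2}$$

Also $G\ge G(0)=0$. Put $D=\{y\in X^*:G(y)<\infty\}$.

*Step 1. A decreasing sequence of convex functions.* Let $X_0\ni0$ be a countable dense subset of $X$. Enumerate $X_0\times\{1,\frac12,\frac13,\dots\}$ as $(a_i,r_i)_{i\ge0}$, with $(a_0,r_0)=(0,1)$. Put $y_i=F'(a_i)$, $Y_n=\operatorname{span}\{y_0,\dots,y_n\}$, and

$$G_i(w)=r_i^{-2}\big[G(y_i+r_iw)+F(a_i)-\langle y_i+r_iw,a_i\rangle\big].$$

Each $G_i$ is weak* lower semicontinuous, satisfies (2.2), and has its minimum $0$ at $w=0$. Hence $G_i(w)\ge\frac\kappa2\|w\|^2$. Note that $G_0=G$ and $Y_0=\{0\}$. With $\sigma_n=4^{-n}$, define

$$\rho_n(y)=\sigma_n+\inf\Big\{\sum_{i=0}^n\Big(t_i+\frac{\sigma_n^2}{t_i}+t_iG_i(w_i)\Big):\ t_i>0,\ w_i\in X^*,\ y-\sum_{i=0}^nt_iw_i\in Y_n\Big\}.$$

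In particular,

$$\rho_0(y)\le1+t+t^{-1}+tG(y/t),\quad\forall t>0, \tag{2.3}$$

so $\rho_0$ is finite on $D$.

If the sum in the definition of $\rho_n$ is at most $c$, then $\sigma_n^2/c\le t_i\le c$ and the $w_i$ are bounded. The sublevel sets of this sum are therefore compact when $X^*$ carries the weak* topology. It follows that a finite infimum is attained. Each sublevel set of $\rho_n$ is then the sum of $Y_n$ and a weak* compact set, so $\rho_n$ is weak* lower semicontinuous.

Let $(t_i,w_i)$ and $(t_i',w_i')$ be minimizers for $\rho_n(y)$ and $\rho_n(y')$. For the midpoint of $y$ and $y'$ use the pairs

$$\Big(\frac{t_i+t_i'}2,\ \frac{t_iw_i+t_i'w_i'}{t_i+t_i'}\Big).$$

By strong convexity of the $G_i$, the quantity $\gamma_n(y,y')=\frac12\rho_n(y)+\frac12\rho_n(y')-\rho_n\big(\frac{y+y'}2\big)$ satisfies

$$\gamma_n(y,y')\ge\sum_{i=0}^n\Big[\frac\kappa8\min\{t_i,t_i'\}\|w_i-w_i'\|^2+\frac{\sigma_n^2(t_i-t_i')^2}{2t_it_i'(t_i+t_i')}\Big]. \tag{2.4}$$

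Thus $\rho_n$ is midpoint convex and, being lower semicontinuous, convex.

Appending the pair $(\sigma_{n+1},0)$ to a minimizer gives

$$\mu_n(y):=\rho_n(y)-\rho_{n+1}(y)\ge\sigma_{n+1}>0,\quad y\in D.$$

Moreover, $\rho_n(y)\to0$ for $y\in D$. Indeed, given $r\in\{1,\frac12,\dots\}$, there is an index $i$ with $r_i=r$ and $G(y)+F(a_i)-\langle y,a_i\rangle\le r^2$. For $n\ge i$ use the pair $(r,(y-y_i)/r)$ at this index and $(\sigma_n,0)$ at all others. This yields $\limsup_n\rho_n(y)\le2r$.

For every $k$ we now have $\sum_{n\ge k}\mu_n(y)/\rho_n(y)\ge\sum_{n\ge k}\mu_n(y)/\rho_k(y)=1$. Hence, as in the Abel–Dini theorem,

$$\sum_{n=0}^\infty\mu_n(y)=\rho_0(y)<\infty,\qquad\sum_{n=0}^\infty\frac{\mu_n(y)}{\rho_n(y)}=\infty,\quad y\in D. \tag{2.5}$$

The first relation will keep the perturbation small, and the second will give flatness.

*Step 2. Definition of $C$.* For $y,y'\in D$ put

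$$b(y,y')=\sum_{n=0}^\infty\mu_n(y)\big(\rho_n(y')-\rho_n(y)\big).$$

This series converges absolutely. For a null sequence $(c_n)$ of bounded variation one has

$$\sum_n(c_n-c_{n+1})c_n=\tfrac12c_0^2+\tfrac12\sum_n(c_n-c_{n+1})^2.$$

Applying this first to $c_n=\rho_n(y)-\rho_n(y')$ and then to $c_n=\rho_n(y)$, we get

$$b(y,y')+b(y',y)=-\tfrac12\big(\rho_0(y)-\rho_0(y')\big)^2-\tfrac12\sum_n\big(\mu_n(y)-\mu_n(y')\big)^2, \tag{2.6}$$

$$b(y,y')\le\rho_0(y)\rho_0(y')-\tfrac12\rho_0(y)^2\le\tfrac12\rho_0(y')^2. \tag{2.7}$$

The function $b(y,\cdot)$ is convex and weak* lower semicontinuous on $D$. The function $b(\cdot,y')$ is continuous on the segment $[y,y']$. Indeed, each $\rho_n$ is continuous there, being finite, convex and lower semicontinuous. The terms with $n\ge k$ contribute at most $\max\{\rho_k(y),\rho_k(y')\}^2$ in absolute value, uniformly on the segment.

Fix $\lambda>0$. For $u\in X$ consider the problem of finding $y\in D$ such that

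$$\Gamma_u(y,y'):=G(y')-G(y)+\lambda b(y,y')-\langle y'-y,u\rangle\ge0,\quad\forall y'\in D. \tag{2.8}$$

Take $R>\frac\lambda2\rho_0(0)^2$ and let $K=\{y:G(y)-\langle y,u\rangle\le R\}$. This set is convex, weak* compact, and contains $0$. By (2.6) and (E2), some $y\in K$ satisfies the inequality for all $y'\in K$. The choice $y'=0$ and (2.7) give $G(y)-\langle y,u\rangle<R$. So for any $y'\in D$ the point $y+s(y'-y)$ lies in $K$ for small $s>0$. Convexity of $\Gamma_u(y,\cdot)$ now yields (2.8).

Insert $y+s(y'-y)$ in (2.8). Letting $s\to0$ and using (2.2), or taking $s=\frac12$, we find respectively

$$\Gamma_u(y,y')\ge\tfrac\kappa2\|y-y'\|^2,\qquad\Gamma_u(y,y')\ge2\lambda\sum_n\mu_n(y)\gamma_n(y,y').$$

Let $y'$ solve (2.8) with $u'$ in place of $u$, and put $E=\langle y-y',u-u'\rangle$. Adding the inequalities for $y$ and $y'$ and using (2.6), we obtain $E\ge\kappa\|y-y'\|^2$ and

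$$\frac E\lambda\ge\tfrac12\big(\rho_0(y)-\rho_0(y')\big)^2+\tfrac12\sum_n\big(\mu_n(y)-\mu_n(y')\big)^2+2\sum_n\big(\mu_n(y)+\mu_n(y')\big)\gamma_n(y,y'). \tag{2.9}$$

In particular, the solution of (2.8) is unique. We denote it by $C(u)$. The operator $C$ is $\kappa$-inverse-strongly monotone.

*Step 3. The error.* The point $F'(u)$ minimizes $G-\langle\cdot,u\rangle$. So (2.2), (2.7), and (2.8) with $y'=F'(u)$ give

$$\tfrac\kappa2\|C(u)-F'(u)\|^2\le\lambda b(C(u),F'(u))\le\tfrac\lambda2\rho_0(F'(u))^2 .$$

We have $G(F'(u))\le\langle F'(u),u\rangle\le\|u\|^2/\kappa$. Thus (2.3) with $t=1$ gives $\rho_0(F'(u))\le3+\|u\|^2/\kappa$.

If $F$ is homogeneous of degree 2, then so is $G$, and $t=1+\|u\|$ gives $\rho_0(F'(u))\le3+(1+\kappa^{-1})\|u\|$. Both error bounds follow when $\lambda$ is small.

*Step 4. Flatness.* Fix $a\in X$ and $M>0$. Write $\rho_n^0=\rho_n(C(a))$ and $\mu_n^0=\mu_n(C(a))$, and let $(t^0_{n,i},w^0_{n,i})_{i\le n}$ be a minimizer for $\rho_n(C(a))$. By (2.5) there is an $N$ with

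$$\frac{2\lambda\kappa}{25}\sum_{n=0}^N\frac{\mu_n^0}{\rho_n^0}\ge M.$$

Let $Y$ be spanned by $Y_N$ and the vectors $w_{n,i}^0$, $i\le n\le N$.

Let $\theta>0$. If $\delta$ is small enough, then $E_C(u,a)\le\delta$ implies, for $y=C(u)$ and $i\le n\le N$,

$$\rho_n(y)\le2\rho_n^0,\qquad\mu_n(y)\ge\tfrac12\mu_n^0,\qquad\|w_{n,i}-w_{n,i}^0\|\le\theta, \tag{2.10}$$

where $(t_{n,i},w_{n,i})$ is a minimizer for $\rho_n(y)$. The first two bounds follow from the first two terms in (2.9). For the third, (2.9) gives $\gamma_n(y,C(a))\le\delta/(2\lambda\mu_n^0)$. We then use (2.4) together with $t_{n,i},t_{n,i}^0\ge\sigma_n^2/(2\rho_n^0)$.

Now suppose that $E_C(u,a)\le\delta$ and $E_C(u',a)\le\delta$, and put $y=C(u)$, $y'=C(u')$. Fix $n\le N$ and omit this index from the minimizers. Modulo $Y_n$,

$$y-y'=\sum_i\min\{t_i,t_i'\}(w_i-w_i')+\sum_i(t_i-t_i')\hat w_i,$$

where $\hat w_i=w_i$ if $t_i\ge t_i'$, and $\hat w_i=w_i'$ otherwise.

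Since $\sum_it_i\le2\rho_n^0$, the Cauchy–Schwarz inequality and (2.4) bound the norm of the first sum by $4(\rho_n^0\gamma_n(y,y')/\kappa)^{1/2}$. By (2.10) and (2.4), the distance of the second sum from $Y$ is at most

$$\theta\sum_i|t_i-t_i'|\le\theta K_n\gamma_n(y,y')^{1/2},$$

where $K_n$ depends only on $n$ and $\rho_n^0$. We may therefore fix $\theta$ in advance so that $\theta K_n\le(\rho_n^0/\kappa)^{1/2}$ for all $n\le N$. Then

$$\gamma_n(y,y')\ge\frac\kappa{25\rho_n^0}\operatorname{dist}(y-y',Y)^2,\quad n\le N.$$

By (2.9) and (2.10),

$$E_C(u,u')\ge2\lambda\sum_{n=0}^N\mu_n^0\gamma_n(y,y')\ge M\operatorname{dist}(y-y',Y)^2 .$$

Thus $C$ is flat. □

*Proof of Theorem 2.1 in case* (ii). The operator $A=F'$ is $m^{-1}$-Lipschitz. Apply Lemma 2.4 with $\kappa=m$ and $\eta=h/2$. Then apply Lemma 2.3 with $r=mh/2$. □

*Proof of Theorem 2.2 and of Theorem 2.1 in case* (i). Choose an equivalent norm $|\cdot|\ge\|\cdot\|$ such that $F=\frac12|\cdot|^2$ has a $\kappa^{-1}$-Lipschitz derivative for some $\kappa>0$. Lemma 2.4 gives a flat $\kappa$-inverse-strongly monotone $C$ with $\|C(u)-F'(u)\|\le\frac12(1+\|u\|)$. Since $\langle F'(u),u\rangle=|u|^2$,

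$$\langle C(u),u\rangle\ge\tfrac12\|u\|(\|u\|-1). \tag{2.11}$$

Hence $\|u\|\le1+2\|C(u)\|$, and $C$ is onto by (E1).

We form the Yosida approximation of $T$ with $C$ in place of the duality mapping. Let $\epsilon>0$ and $x\in X$. The operator $z\mapsto-C((x-z)/\epsilon)$ is monotone and Lipschitz, and by (2.11) it satisfies the coercivity condition in (E1). So there are $z,u,y$ with

$$x=z+\epsilon u,\qquad y=C(u)\in T(z).$$

For two such systems,

$$\langle y-y',x-x'\rangle=\langle y-y',z-z'\rangle+\epsilon E_C(u,u')\ge\epsilon E_C(u,u')\ge\epsilon\kappa\|y-y'\|^2. \tag{2.12}$$

Thus $B(x):=y$ is well defined and $\epsilon\kappa$-inverse-strongly monotone. It is flat, because $C$ is flat, $B(x)=C(u)$, and $E_B(x,x')\ge\epsilon E_C(u,u')$.

We have $\|x-z\|\le\epsilon(1+2\|y\|)$. Every pair $(z,y)$ with $y\in T(z)$ arises from some $x$, since $C$ is onto. Theorem 2.2 follows on taking $\epsilon=h/2$ and $T_h=\tilde B$, with $r=\epsilon\kappa h$ in Lemma 2.3.

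Now let $T=A$ be $m$-inverse-strongly monotone. It is maximal monotone because it is continuous and defined everywhere. The equality in (2.12) shows that $B$ is $m$-inverse-strongly monotone. By monotonicity, $\langle C(u),u\rangle=\langle A(z),u\rangle\le\langle A(x),u\rangle$. So (2.11) gives

$$B(x)=A(z),\qquad\|x-z\|\le\epsilon(1+2\|A(x)\|)\le\epsilon\big(1+2\|A(0)\|+2\|x\|/m\big).$$

For small $\epsilon$ and $r$, the operator $A_h=\tilde B$ therefore satisfies

$$A_h(x)\in\overline{\operatorname{conv}}\,\{A(x'):\|x'-x\|\le mh(1+\|x\|)\},\quad\forall x\in X. \tag{2.13}$$

This implies (1.2). □

**Remarks.**

1. In [13] the function $g$ may grow like $t^{s-1}$. Thus case (i) is admissible for every $s\ge2$, and case (ii) for $s\ge3$.

2. In a separable Hilbert space, $A_h$ can be made of class $C^\infty$ with (1.2) and (1.3) unchanged, if compactness of $A_h'$ is not required. Indeed, (1.3) says that $R=I-2mA_h$ is nonexpansive. By Moulis' theorem [11], a $C^1$ mapping of this space and its derivative can be approximated within any $\eta>0$ by a $C^\infty$ mapping $\tilde R$ and its derivative. The operator $(2m)^{-1}\big(I-\tilde R/(1+\eta)\big)$ satisfies (1.3) and differs from $A_h$ by $O(\eta)(1+\|x\|)$.

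3. We do not know whether Theorem 2.1 holds for nonpotential operators on spaces that are not 2-smooth.

We now determine when the remaining hypotheses of [13] can be met. The answer involves no derivative of $A$.

**Theorem 2.5.** *Let $X$ be separable and 2-smooth, and let $A:X\to X^*$, $x_0\in X$ and $\xi\in X^*$. The following are equivalent.*

(i) *For all small $h>0$ there are $C^1$ operators $A_h$ satisfying (1.2)–(1.5) with $g(t)=1+t$. The constants in (1.3) and (1.4), and the neighborhood of $x_0$ on which (1.4) holds, do not depend on $h$.*

(ii) *$A$ is inverse-strongly monotone, and there is $\beta>0$ such that, for $x$ near $x_0$,*

$$|\langle\xi,x-x_0\rangle|\le\beta\|A(x)-A(x_0)\|. \tag{2.14}$$

*Proof.* Assume (i). As in [13], conditions (1.4) and (1.5) give

$$|\langle\xi,x-x_0\rangle|\le\|z_h\|(1+\tilde\tau)\|A_h(x)-A_h(x_0)\|.$$

Letting $h\to0$ here and in (1.3) proves (ii).

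Assume (ii), with inverse-strong monotonicity constant $m$. We may suppose that $x_0=0$, $A(0)=0$, $\|\xi\|\in\{0,1\}$, and that (2.14) holds on $2rB_X$. Choose $e\in X$ with $\|e\|=\langle\xi,e\rangle=\|\xi\|$. For small $\delta>0$ put

$$K=2\beta+3,\qquad Z=\delta\big(B_X+[-Ke,Ke]\big).$$

Given $x$, apply (E2) on the weakly compact set $Z$ to $\Gamma(v,v')=\langle A(x-v),v-v'\rangle$. We obtain $v\in Z$ that maximizes the functional $y=A(x-v)$ on $Z$. Two such pairs satisfy $\langle y-y',v-v'\rangle\ge0$. So $A_1(x):=y$ is well defined and $m$-inverse-strongly monotone. It vanishes on $Z$, and $\|A_1(x)-A(x)\|\le(1+K)\delta/m$.

Let $S$ be a $C^1$ approximation of $A_1$ as in (2.13), with error at most $\delta(1+\|x\|)$. We take it so accurate that, for $\|x\|\le r$, only points $x'$ with $\|x'-x\|\le\frac\delta2\min\{1,m\}$ occur in (2.13). Then $S=0$ near $0$. Define

$$\hat A(x)=S(x)+\tfrac\delta2\tanh(t/\delta)\,\xi,\qquad t=\langle\xi,x\rangle .$$

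This operator is of class $C^1$ and is $\frac12\min\{m,2\}$-inverse-strongly monotone. It satisfies (1.2) with $h=O(\delta)$. Also $\hat A(0)=0$ and $\hat A'(0)x=\frac12t\xi$, so (1.5) holds with $z_h=2e$. For (1.4) it remains to prove that $|t|\le c\|\hat A(x)\|$ on $rB_X$, with $c$ independent of $\delta$. We may assume $\|\xi\|=1$.

We claim that

$$\|\hat A(x)\|\ge\tfrac\delta2\tanh(|t|/\delta),\quad\|x\|\le r. \tag{2.15}$$

This is clear if $\|S(x)\|>\delta$. Otherwise, each value $y=A_1(x')=A(x'-v)$ occurring in (2.13) has $\|y\|\le2\delta$. If $\langle y,e\rangle<0$, then $v\in\delta(B_X-Ke)$, and (2.14) at $x'-v$ gives

$$t=\langle\xi,x-x'\rangle+\langle\xi,x'-v\rangle+\langle\xi,v\rangle\le\delta+2\beta\delta+(1-K)\delta<0.$$

Similarly, $\langle y,e\rangle>0$ implies $t>0$. Hence $t\langle S(x),e\rangle\ge0$, and evaluating $\hat A(x)$ at $e$ proves (2.15).

Finally, $\|\hat A(x)-A(x)\|\le c_1\delta$ on $rB_X$, with $c_1$ independent of $\delta$. If $|t|\ge2\beta c_1\delta$, then (2.14) gives $\|\hat A(x)\|\ge|t|/(2\beta)$. If $|t|\le2\beta c_1\delta$, the required bound follows from (2.15). □

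The perturbations in Theorem 2.5 depend on $x_0$, and $\tilde\tau$ need not be small. Those in Theorem 2.1 require no knowledge of a solution.

We turn to higher derivatives. Here we preserve monotonicity but do not claim (1.3). The proof uses the device of [6, 9], in which distances to finite-dimensional subspaces make a supremum locally finite. We apply it separately in two variables, so that locally $A$ enters only through finitely many scalar parameters.

**Theorem 2.6.** *Let $1\le k\le\infty$, and let $X$ be a separable reflexive space with an equivalent norm of class $C^{k+1}$ away from $0$. Let $A:X\to X^*$ be monotone and Lipschitz, and let $h>0$. Then there is a monotone operator $A_h$ of class $C^k$ that satisfies (1.2) with $g(t)=1+t$.*

*Proof.* The assertion is invariant under renorming. By [9, Lemma 2.4] and its proof, we may assume that the norm is of class $C^{k+1}$ and that $\operatorname{dist}(\cdot,X_n)$ is of class $C^{k+1}$ off $X_n$. Here $X_1\subset X_2\subset\cdots$ are finite-dimensional subspaces with dense union. Compose these distances with suitable smooth convex nondecreasing functions that are constant near $0$. We obtain convex 1-Lipschitz functions $d_n\in C^{k+1}(X)$ with

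$$\operatorname{dist}(\cdot,X_n)\le d_n\le\operatorname{dist}(\cdot,X_n)+2^{-n}.$$

Let $J$ be the duality mapping of an equivalent smooth, locally uniformly convex norm. It is strictly monotone, and $\langle J(z_l)-J(z),z_l-z\rangle\to0$ implies $z_l\to z$ (see [7, 15]). Fix $0<\epsilon<1$, and put $Q=A+\epsilon J$ and $\phi(u)=\|u\|^2/(2\epsilon)$.

*Step 1. A locally finite maximum.* By compactness, for each $n$ there is a finite family of affine tangents of $\phi$ with the following property: every tangent at a point of $X_n\cap2nB_X$ is within $2^{-n-1}$, on $nB_X$, of a member of the family. List these families one after another as $\ell_1,\ell_2,\dots$. Let $n(j)$ be the number of the family containing $\ell_j$, and let $y_j$ be the linear part of $\ell_j$. Put

$$p_j(x)=\ell_j(x)+\epsilon d_{n(j)}(x),\qquad q_j(z)=-\langle y_j,z\rangle+\epsilon d_{n(j)}(z).$$

For $\omega$ in the compact space $\Omega=\prod_j[2^{-n(j)},2^{1-n(j)}]$ define the convex function

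$$\Phi_\omega(x,z)=\sup_j\big[p_j(x)+\omega_j+q_j(z)\big].$$

Let $u=x-z$, and let $v_n\in X_n$ be nearest to $u$. The tangent at $v_n$, evaluated at $u$, falls short of $\phi(u)$ by at most $\|\phi'(u)-\phi'(v_n)\|\,\|u-v_n\|$. For large $n$ this is at most

$$\epsilon\operatorname{dist}(u,X_n)\le\epsilon d_n(x)+\epsilon d_n(z).$$

So for large $n$ some term with $n(j)=n$ is at least $\phi(u)+2^{-n-1}$, for every $\omega$. On the other hand, every term with $n(j)=n$ is at most $\phi(u)+d_n(x)+d_n(z)+2^{1-n}$.

The $d_n$ are 1-Lipschitz and tend to $0$ pointwise. Hence each $(x,z)$ has a neighborhood on which all but finitely many terms stay below the supremum by a fixed margin, uniformly in $\omega$. Also

$$\phi(x-z)\le\Phi_\omega(x,z)\le\phi(x-z)+\|x\|+\|z\|+2. \tag{2.16}$$

*Step 2. An auxiliary equation.* By (E1) there is a unique $z=z(x,\omega)$ with $0\in Q(z)+\partial_z\Phi_\omega(x,z)$. Thus there is a probability vector $\pi=\pi(x,\omega)$, supported on the indices at which the supremum is attained, such that

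$$Q(z)+\sum_j\pi_jq_j'(z)=0. \tag{2.17}$$

Put $B_\omega(x)=\sum_j\pi_jp_j'(x)$. Then $\|\sum_j\pi_jy_j-Q(z)\|\le\epsilon$ and $\|B_\omega(x)-Q(z)\|\le2\epsilon$.

Let $u=x-z$. Since $\ell_j(0)\le0$, each index with $\pi_j>0$ satisfies

$$\langle y_j,u\rangle\ge\ell_j(u)\ge\phi(u)-\|x\|-\|z\|-2.$$

Together with $\langle Q(z),u\rangle\le\langle Q(x),u\rangle$, this gives

$$\|u\|^2/(2\epsilon)\le(\|Q(x)\|+2)\|u\|+2\|x\|+2.$$

As $A$ is Lipschitz, there is a constant $c$, independent of $\epsilon$, $\omega$ and $x$, with

$$\|x-z\|+\|B_\omega(x)-A(x)\|\le c\sqrt\epsilon\,(1+\|x\|). \tag{2.18}$$

The mapping $z(x,\omega)$ is continuous. Indeed, let $(x',\omega')\to(x,\omega)$ and $z'=z(x',\omega')$. The points $z'$ are bounded by (2.18), and

$$\epsilon\langle J(z')-J(z),z'-z\rangle\le\Phi_\omega(x,z')-\Phi_{\omega'}(x',z')+\Phi_{\omega'}(x',z)-\Phi_\omega(x,z).$$

The right-hand side tends to $0$. This is because $\sup_j|\omega_j'-\omega_j|\to0$, and the convex functions $\Phi_\omega$ are equi-Lipschitz on bounded sets by (2.16).

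By Step 1 and the compactness of $\Omega$, each point of $X$ therefore has a neighborhood $V$ and an integer $N$ such that $\pi(x,\omega)$ is supported in $\{1,\dots,N\}$ for all $x\in V$ and $\omega\in\Omega$.

*Step 3. Averaging.* For $s\in\mathbb R^N$, let $P_N(s)$ be the set of probability vectors $\pi\in\mathbb R^N$ for which there is a $z$ such that (2.17) holds and $\pi$ is supported on the maximizers of $s_j+q_j(z)$, $j\le N$. This set is nonempty by (E1). For $\pi\in P_N(s)$ and $\pi'\in P_N(s')$, with corresponding points $z$ and $z'$,

$$\sum_j(\pi_j-\pi_j')(s_j-s_j')\ge\sum_j(\pi_j-\pi_j')\big(q_j(z')-q_j(z)\big)\ge\langle Q(z)-Q(z'),z-z'\rangle\ge0 .$$

The first inequality uses the supports of $\pi$ and $\pi'$. The second uses convexity of the $q_j$ and (2.17). So $P_N$ is monotone.

Take $s_j=p_j(x)+\omega_j$ and $s_j'=p_j(x')+\omega_j$, with $N$ large. Convexity of the $p_j$ gives

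$$\langle B_\omega(x)-B_\omega(x'),x-x'\rangle\ge\sum_j(\pi_j-\pi_j')\big(p_j(x)-p_j(x')\big)\ge0 .$$

A monotone operator with domain $\mathbb R^N$ is single-valued almost everywhere, and its selections are measurable (see [1]). Give $\Omega$ a product probability measure whose factors have $C^\infty$ densities supported in the respective intervals. For $x\in V$ and almost every $\omega$, the vector $\pi(x,\omega)$ is the unique element of $P_N\big((p_j(x)+\omega_j)_{j\le N}\big)$. Hence the mean $A_h(x)$ of $B_\omega(x)$ is well defined, and on $V$

$$A_h(x)=\sum_{j=1}^N\Pi_j\big(p_1(x),\dots,p_N(x)\big)\,p_j'(x).$$

Here $\Pi$ is the convolution of a bounded measurable function with a compactly supported $C^\infty$ function. Thus $A_h$ is of class $C^k$. It is monotone as a mean of monotone operators, and (2.18) gives (1.2) for small $\epsilon$. □

## 3. Examples

The first example shows that the approximations in Theorem 2.1 cannot in general be twice differentiable or potential. In particular, that theorem cannot be proved by smoothing the potential of $A$.

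**Example 3.1.** Let $X=\ell_2(\ell_4)$, with $\|x\|^2=\sum_n\|x_n\|_4^2$, and let $A$ be the derivative of $\frac12\|\cdot\|^2$. This derivative is Lipschitz. So $X$ is 2-smooth, and $A$ is inverse-strongly monotone by (2.2). Let $B:X\to X^*$ satisfy

$$\sup_{\|x\|\le1}\|B(x)-A(x)\|<\tfrac12 .$$

*Then $B$ is not twice Fréchet differentiable on $X$. If $B$ is Fréchet differentiable, it has no potential.*

It suffices to show that every twice Fréchet differentiable $\psi:X\to\mathbb R$ satisfies

$$\inf_{\|x\|=1}\psi(x)\le\psi(0). \tag{3.1}$$

Indeed, (3.1) fails for $\psi(x)=\langle B(x),x\rangle$, and it fails for any potential of $B$. Obstructions of this kind are known (see [7, Chapter V]); we include a proof.

Fix $c>0$ and order $X$ coordinatewise. Bounded increasing nets converge in $X$. So by Zorn's lemma the closed set

$$P=\{x\ge0:\ \|x\|\le1,\ \psi(x)\le\psi(0)+c\|x\|^2\}$$

has a maximal element $x$. Suppose that $\|x\|<1$. Choose $0<t<1-\|x\|$ so that the second-order Taylor remainder of $\psi$ at $x$ is at most $ct^2/4$ for all increments of norm $t$. Then choose $n$ with $\|x_n\|_4^2\le t^2/2$.

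The unit vectors $e_{n,i}$ of the $n$-th block tend weakly to $0$ as $i\to\infty$. Every bounded linear operator $\ell_4\to\ell_{4/3}$ is compact by Pitt's theorem, so $\psi''(x)(e_{n,i},e_{n,i})\to0$. For large $i$ we therefore have

$$\psi(x+te_{n,i})\le\psi(x)+ct^2/2,\qquad\|x+te_{n,i}\|^2\ge\|x\|^2+t^2/2 .$$

Hence $x+te_{n,i}\in P$, which contradicts maximality. Thus $\|x\|=1$ and $\psi(x)\le\psi(0)+c$. This proves (3.1).

The second example shows that, among the spaces $L^p[0,1]$ with $1<p<\infty$, the conclusion of Theorem 2.2 holds exactly when $p\ge2$.

**Example 3.2.** Let $X=L^p[0,1]$ with $1<p<2$, and let $T$ be the normalized duality mapping. For small $h$, an operator $T_h$ as in Theorem 2.2 would be Lipschitz, with some constant $L$, and would satisfy $\langle T_h(x),x\rangle\ge\frac12$ on the unit sphere.

Take disjointly supported unit vectors $e_1,\dots,e_n$ and independent random signs $\varepsilon_i$, and put $x=n^{-1/p}\sum_i\varepsilon_ie_i$. Changing one sign moves $x$ by $2n^{-1/p}$. Hence

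$$\frac12\le\mathbb E\langle T_h(x),x\rangle=n^{-1/p}\sum_{i=1}^n\mathbb E\big[\varepsilon_i\langle T_h(x),e_i\rangle\big]\le Ln^{1-2/p},$$

which is impossible for large $n$. Case (ii) of Theorem 2.1 remains valid on these spaces.
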